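\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\be}{\mathbf e}
\newcommand{\mm}{\mu_{\min}}

\title{A Polynomial Trade-off between Information and Error\\ via a Smoothly Truncated Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much information two players can save by computing a function with error $\eps$ rather than exactly. Dagan, Filmus, Hatami and Li placed this gain between $\Omega(h(\eps))$ and $O(h(\sqrt\eps))$, where $h$ is the binary entropy. They asked whether the upper bound is sharp, and whether the gain is always $\Theta(h(\eps))$. We answer both questions in the negative. We first improve the general upper bound to $O(\sqrt\eps)$, and to $O(\sqrt{\eps/\log(1/\eps)})$ for priors of full support. We then show that the bit length of $x+y$, for $x,y\in\{0,1,2\}$, has gain $\Theta(\eps^{3/4})$. This holds under the uniform prior and in the prior-free setting, for both worst-case and average error. Our protocols use the smooth truncation that Wu, Heidari, Grama and Szpankowski introduced for prediction under logarithmic loss. To measure what they save, we compute the zero-error information complexity of this function exactly.
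\end{abstract}

\section{Introduction}

In communication complexity and interactive source coding, Alice holds $x\in\CX$, Bob holds $y\in\CY$, and they exchange messages in order to compute $f(x,y)$. The messages disclose something about the inputs. The \emph{information complexity} of $f$ is the least disclosure that suffices.

More precisely, let $\CX$ and $\CY$ be finite, let $(X,Y)$ have law $\mu$, and let $\Pi$ be the transcript of a protocol $\pi$. The internal information cost of $\pi$ is \cite{bbcr}
\[
\IC_\mu(\pi)=I(\Pi;X\mid Y)+I(\Pi;Y\mid X).
\]
Players who may err with probability $\eps$ can disclose less. The saving is measured in two settings.

\medskip\noindent\textbf{Fixed Prior:} Let $\IC_\mu(f,\eps)$ be the infimum of $\IC_\mu(\pi)$ over protocols with error at most $\eps$ on every input. Let $\IC_\mu(f,\mu,\eps)$ be the infimum over protocols with error at most $\eps$ on average under $\mu$. The corresponding \emph{gains} are
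\[
G_\mu(\eps)=\IC_\mu(f,0)-\IC_\mu(f,\eps),\qquad
\bar G_\mu(\eps)=\IC_\mu(f,\mu,0)-\IC_\mu(f,\mu,\eps).
\]

\noindent\textbf{Prior-free:} Let $\IC(f,\eps)=\inf_\pi\max_\mu\IC_\mu(\pi)$, where $\pi$ has error at most $\eps$ on every input, and let $\IC^D(f,\eps)=\sup_\mu\IC_\mu(f,\mu,\eps)$. The gains are
\[
G(\eps)=\IC(f,0)-\IC(f,\eps),\qquad \bar G(\eps)=\IC^D(f,0)-\IC^D(f,\eps).
\]

For $\eps>0$, the quantities $\IC_\mu(f,\mu,\eps)$ and $\IC(f,\eps)$ equal the distributional and the randomized communication per copy needed to compute many copies of $f$, each with error $\eps$ \cite{br,braverman}. The gains therefore describe how fast communication rates fall when a small fraction of errors is tolerated. We fix $f$ and $\mu$ and let $\eps\to0$.

\paragraph{Trading Information for Error.}
Write $h$ for the binary entropy, so that $h(\eps)\sim\eps\log(1/\eps)$. Dagan, Filmus, Hatami and Li \cite{dfhl} proved that whenever $\IC_\mu(f,0)>0$,
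\begin{equation}\label{eq:known}
\Omega(h(\eps))\le G_\mu(\eps)\le O(h(\sqrt\eps)).
\end{equation}
They showed that the two-bit AND has gain $\Theta(h(\eps))$, which answered a question of \cite{bgpw}. Knowing no example with a different behavior, they asked whether the upper bound in \eqref{eq:known} is sharp, and whether $G_\mu(\eps)=\Theta(h(\eps))$ for all such $f$ and $\mu$. They raised the latter question for $\bar G_\mu$, $G$ and $\bar G$ as well.

\paragraph{Main Contributions.}
Table~\ref{tab} lists our bounds. Theorem~\ref{th:general} shows that the upper bound in \eqref{eq:known} is never attained. Our main result is that the lower bound can be off by a polynomial factor. The example is
\[
f_\star(x,y)=\lceil\log_2(x+y+1)\rceil,\qquad x,y\in\{0,1,2\},
\]
the number of binary digits of $x+y$. Theorem~\ref{th:exact} gives its zero-error information complexity for a family of priors that we call balanced, which includes the uniform prior. Theorems~\ref{th:gain} and~\ref{th:free} show that all four gains are $\Theta(\eps^{3/4})$. Thus the $\Theta(h(\eps))$ law fails in each of its four versions.

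The idea we borrow is the \emph{smooth truncation} of \cite{whgs}. It replaces a probability vector $g$ on $K$ symbols by $(g+\alpha)/(1+K\alpha)$. Every vector within $\alpha$ of $g$ in each coordinate is then dominated up to the factor $1+K\alpha$, so the price is linear in $\alpha$ even at the boundary of the simplex. We apply this map to the likelihood vectors of a protocol. The price is again linear, while an input inserted with weight $\alpha$ conceals information of order $\alpha\log(1/\alpha)$. It follows that a nearly optimal exact protocol seldom ends at a leaf where another input could be inserted without error (Lemma~\ref{lem:smooth}).

For $f_\star$, however, such protocols come close to these leaves. With probability of order $\tau^2$ they end where an inserted input would be wrong only about a $\tau$ fraction of the time. Truncating there with $\alpha$ of order $\tau$ saves information of order $\tau^3$ and causes error of order $\tau^4$.

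\begin{table}[h]
\centering
\caption{Summary of results ($N=|\CX||\CY|$)}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|r}
\toprule
\textbf{Function}&\textbf{Prior}&\textbf{Bounds}&\textbf{Comment}\\
\midrule
Any&Any&$G_\mu(\eps)\le C\sqrt{N\eps}$&Theorem~\ref{th:general}\\
Any&Full support&$G_\mu,\bar G_\mu=O(\sqrt{\eps/\log(1/\eps)})$&Theorem~\ref{th:general}\\
\hline
$f_\star$&Balanced&Exact value of $\IC_\mu(f_\star,0)$&Theorem~\ref{th:exact}\\
$f_\star$&Balanced&$G_\mu,\bar G_\mu=\Theta(\eps^{3/4})$&Theorem~\ref{th:gain}\\
$f_\star$&Prior-free&$G,\bar G=\Theta(\eps^{3/4})$&Theorem~\ref{th:free}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
Ma and Ishwar \cite{mi11,mi13} and Braverman, Garg, Pankratov and Weinstein \cite{bgpw} characterized zero-error information complexity through separately concave functions and determined it for AND. Our Algorithm~\ref{alg:clock} is modeled on the continuous-time protocol for AND, called the buzzer protocol in \cite{bgpw}, and Lemma~\ref{lem:potential} is the easy half of that characterization. The potential to which we apply it is new. Multi-party versions of AND are treated in \cite{fhly}.

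Continuity at $\eps=0$ was proved in \cite{bgpw} and quantified in \cite{dfhl} by completing an erring protocol to an exact one. We follow this plan, using a discrete buzzer for the completion. We also follow \cite{dfhl} in combining completion with a stability property of nearly optimal protocols. Randomly altering a player's input appears there too, in the proof of the lower bound in \eqref{eq:known}. Li \cite{li} proved the bound $O(h(\sqrt\eps))$ for external information and left its sharpness open. For set disjointness on $n$ elements, \cite{dfhl} obtain a gain of order $\sqrt{h(\eps)}$ per element under average error, but there $n$ must grow as $\eps\to0$. We know of no earlier fixed function with a gain of larger order than $h(\eps)$.

\section{Problem Formulation and Preliminaries}

Logarithms are natural, $|a|$ is the sum of the entries of $a$, $\be_x$ is a standard basis vector, and $z^+=\max\{z,0\}$. We put $K=|\CX|$, $N=|\CX||\CY|$ and $\mm=\min_{x,y}\mu_{xy}$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $f$ and $\mu$, but not on the protocol. If $\mm>0$, then
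\begin{equation}\label{eq:two}
G_\mu(\eps)\le\bar G_\mu(\eps)\le G_\mu(\eps/\mm).
\end{equation}

A protocol is a finite tree with an output at each leaf. At each internal node one player chooses a child at random, according to that player's input. A public coin is a move that ignores the input. Every node has \emph{likelihood vectors} $a,b$ such that it is reached with probability $a_xb_y$ on input $(x,y)$. At the root both are all-ones vectors. A move of Alice keeps $b$ and splits $a$ into a sum of nonnegative vectors, and every such splitting is a legal move. The same holds for Bob.

The \emph{weights} of a node are $w_{xy}=\mu_{xy}a_xb_y$, with row sums $w_{x\cdot}$ and column sums $w_{\cdot y}$. We call an input pair a \emph{cell}. A cell is \emph{wrong} at a leaf if its value under $f$ differs from the output. Define
\[
S(w)=\sum_{x,y}w_{xy}\log\frac{w_{x\cdot}w_{\cdot y}}{w_{xy}^2},\qquad
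\psi(u,v)=(u+v)\,h\Big(\frac{v}{u+v}\Big).
\]
Thus $S(w)$ is $|w|$ times $H(X|Y)+H(Y|X)$ under the law $w/|w|$, and
\[
\IC_\mu(\pi)=S(\mu)-\CI_\mu(\pi),\qquad \CI_\mu(\pi)=\sum_{\text{leaves}}S(w).
\]
As in \cite{dfhl}, we call $\CI_\mu(\pi)$ the \emph{concealed information}. Both $S$ and $\psi$ are continuous, homogeneous of degree one, and nondecreasing in each entry. Standard entropy inequalities give
\begin{equation}\label{eq:S}
0\le S(w)\le|w|\log N,\qquad S(w+w')\le S(w)+S(w')+2\psi(|w|,|w'|).
\end{equation}

\paragraph{Lower Bounds.}
We bound information cost from below by bounding concealed information from above. The next lemma follows by induction on the tree.

\begin{lemma}[\cite{mi13,bgpw}]\label{lem:potential}
Let $U(a,b)$ be concave and positively homogeneous of degree one in each argument separately. Then the sum of $U$ over the leaves of any protocol is at most its value at the root.
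\end{lemma}

We shall apply it to piecewise linear functions, by means of the identity
\begin{equation}\label{eq:layer}
\psi(u,v)=\int_0^\infty\min\{tu,v\}\,d\nu(t),\qquad d\nu(t)=\frac{dt}{t(1+t)}.
\end{equation}
Indeed, splitting the integral at $t=v/u$ gives $u\log(1+v/u)+v\log(1+u/v)$.

\paragraph{Upper Bounds.}
To bound a gain from above, we extend an erring protocol until it is exact. Let
\[
\varphi(p,q)=\min\{p^{7/8}q^{1/8},\,p^{1/8}q^{7/8}\}\le\sqrt{pq}.
\]
The following lemma is proved in Appendix~\ref{app:complete}.

\begin{lemma}\label{lem:complete}
Let $\pi$ have error at most $\eps\in(0,1/2]$ on every input. There is a zero-error protocol $\pi'$, obtained by continuing from the leaves of $\pi$, such that
\[
\IC_\mu(\pi')-\IC_\mu(\pi)\le 8\sum_{\text{leaves of }\pi}\ \sum_{(x,y)\text{ wrong}}\varphi(w_{x\cdot},w_{\cdot y})+C\eps\log\frac N\eps,
\]
where $C$ is an absolute constant.
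\end{lemma}

\section{Main Results}

We begin with the leaves that smooth truncation can exploit without causing error.

\begin{definition}[Extendable leaf]
A leaf of a zero-error protocol is \emph{extendable} if there is a row $x$ with $a_x=0$ such that $f(x,y)$ equals the output whenever $b_y>0$.
\end{definition}

\paragraph{General Results.}
Our first theorem holds for every function.

\begin{theorem}\label{th:general}
There is an absolute constant $C$ such that, for all $f$, $\mu$ and $0<\eps\le1/2$,
\[
G_\mu(\eps)\le C\sqrt{N\eps}.
\]
If $\mu$ has full support, then $G_\mu(\eps)$ and $\bar G_\mu(\eps)$ are $O\big(\sqrt{\eps/\log(1/\eps)}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Its second part rests on the next lemma, which carries the domination argument of \cite[Lemma 4]{whgs} over to protocols.

\begin{lemma}\label{lem:smooth}
Let $\pi$ be a zero-error protocol with $\IC_\mu(\pi)\le\IC_\mu(f,0)+\xi$, where $0<\xi<\mm$. Then
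\[
\sum_{\text{extendable leaves}}|a||b|\le\frac{1+K\log N}{\mm\log(\mm/\xi)}.
\]
\end{lemma}

\begin{proof}
Let $0<\alpha<\mm$. At every node replace $a$ by its smooth truncation
\[
\tilde a_x=\frac{a_x+\alpha|a|}{1+K\alpha}.
\]
This map is linear and fixes the all-ones vector, so the result is a protocol. At a leaf that is extendable by a row $x$, put $a'=a+\alpha|a|\be_x$. At other leaves put $a'=a$. In both cases $a'\le(1+K\alpha)\tilde a$, so Alice can split $\tilde a$ into $a'/(1+K\alpha)$ and a remainder. On the first branch the players keep the output, and on the second they exchange their inputs. The new protocol has zero error.

At an extendable leaf, passing from $a$ to $a'$ decreases no existing term of $S$. It creates weights $\alpha\mu_{xy}|a|b_y$ in columns of weight at least $\mm|a|b_y$. Hence it increases $S$ by at least $\alpha\mm|a||b|\log(\mm/\alpha)$. No zero-error protocol conceals more than $V=S(\mu)-\IC_\mu(f,0)\le\log N$. Therefore
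\[
(1+K\alpha)V\ge V-\xi+\alpha\mm\log(\mm/\alpha)\sum_{\text{extendable leaves}}|a||b|.
\]
Taking $\alpha=\xi$ completes the proof.
\end{proof}

\paragraph{An Exactly Solvable Function.}
The table of $f_\star$, with rows and columns indexed by $0,1,2$, is
\[
\begin{pmatrix}0&1&2\\1&2&2\\2&2&3\end{pmatrix}.
\]
The cells of value $2$ form a path
\[
(0,2),\ (1,2),\ (1,1),\ (2,1),\ (2,0),
\]
along which $x+y$ alternates between $2$ and $3$. A rectangle on which $f_\star$ is constant is either a single cell or two consecutive cells of this path. For a leaf, let $P$ and $Q$ be its total weights on the cells with $x+y=2$ and $x+y=3$, respectively. At every leaf of a zero-error protocol we then have
\begin{equation}\label{eq:leaf}
S(w)=\psi(P,Q).
\end{equation}

\begin{definition}[Balanced prior]
A prior $\mu$ on $\{0,1,2\}^2$ is \emph{balanced} if it has full support, $\mu_{02}=\mu_{20}\ge\mu_{11}$, and $\mu_{12}=\mu_{21}$. Its parameters are
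\[
\sigma=\mu_{12}/\mu_{02},\qquad\theta=\mu_{11}/\mu_{02}\in(0,1],\qquad c=\mu_{11}/\sigma^2.
\]
\end{definition}

On the path, a balanced prior satisfies $\mu_{xy}=c\rho_x\rho_y$, where $\rho=(1,\sigma,\sigma^2/\theta)$. We call $(\rho_xa_x)_x$ and $(\rho_yb_y)_y$ the \emph{scaled} likelihood vectors.

\begin{algorithm}[h]
\caption{Clock protocol $\pi_n$}\label{alg:clock}
\textbf{Input}: Parameters $\sigma,\theta$ and number of rounds $n$; put $s_j=\sigma(1-j/n)$
\begin{algorithmic}[1]
\State Each player privately draws $Z$ uniformly from $(0,1)$ and sets a clock. On input $0$ the clock is $0$. On input $1$ it is $\sigma Z$. On input $2$ it is $\sigma\sqrt Z$ with probability $\theta$, and $\sigma$ otherwise.
\For{$j=1,\dots,n$}
\State If Alice's clock exceeds $s_j$, she reveals $x$, Bob announces $f_\star(x,y)$, and they stop.
\State If Bob's clock exceeds $s_j$, he reveals $y$, Alice announces $f_\star(x,y)$, and they stop.
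\EndFor
\State Output $0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:exact}
For every balanced prior $\mu$,
\begin{equation}\label{eq:exact}
\IC_\mu(f_\star,0)=S(\mu)-2(\mu_{02}-\mu_{11})\psi(1,\sigma)-6c\int_0^\sigma s\,\psi(1,s)\,ds,
\end{equation}
and Algorithm~\ref{alg:clock} attains this value as $n\to\infty$. For the uniform prior the value is $2\log3-\frac49\log2-\frac1{18}$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:clock} has zero error. A player who has passed in round $j$ has scaled vector $(1,s_j,s_j^2)$. For later use we evaluate the protocol under an arbitrary prior $\mu'$, writing $r_{xy}=\mu'_{xy}/\mu_{xy}$. The leaves at which Alice reveals her input contribute a Riemann sum to $\CI_{\mu'}(\pi_n)$, together with a term from the atom of the clock at $\sigma$. Their total converges, uniformly in $\mu'$, to
\begin{equation}\label{eq:limit}
(\mu_{02}-\mu_{11})\psi(r_{20},r_{21}\sigma)+c\int_0^\sigma\big[\psi(r_{11}s,r_{12}s^2)+2s\,\psi(r_{20},r_{21}s)\big]\,ds.
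\end{equation}
Bob's leaves give the same expression with $r$ transposed. Setting $r\equiv1$ proves ``$\le$'' in \eqref{eq:exact}.

For the converse fix $t>0$. For scaled vectors $a,b\in\mathbb R_+^3$ put
\[
A=(a_1-ta_0)^+,\quad A'=a_2-ta_1,\qquad B=(b_1-tb_0)^+,\quad B'=b_2-tb_1,
\]
and define
\[
U_t(a,b)=a_1b_2+a_2b_1-\max\{0,\ AB',\ A'B,\ AB'+A'B+tAB\}.
\]
Since $A\ge0$, the maximum equals $\max\{A(B')^+,\ A'B+A(B'+tB)^+\}$. This is convex and homogeneous in $a$, because $A$ is convex and $A'$ is linear. As $U_t$ is symmetric in $a$ and $b$, Lemma~\ref{lem:potential} applies. Direct substitution gives
\[
U_t(\be_0,b)=0,\qquad U_t(\be_1,b)=\min\{tb_1,b_2\},\qquad U_t(\be_2,b)=\min\{tb_0,b_1\}.
\]
Every zero-error leaf lies in one row or one column, so $cU_t=\min\{tP,Q\}$ there. Hence every zero-error protocol satisfies
\begin{equation}\label{eq:level}
\xi_t:=cU_t(\rho,\rho)-\sum_{\text{leaves}}\min\{tP,Q\}\ge0.
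\end{equation}

At the root, $A=B=0$ if $t\ge\sigma$. If $t<\sigma$, then $A,A',B,B'$ are all positive, and the maximum is
\[
AB'+A'B+tAB=a_1b_2+a_2b_1-t(a_0b_2+a_1b_1+a_2b_0)+t^3a_0b_0.
\]
Thus
\begin{equation}\label{eq:root}
cU_t(\rho,\rho)=\begin{cases}t(2\mu_{02}+\mu_{11})-ct^3,&t\le\sigma,\\ 2\mu_{12},&t\ge\sigma.\end{cases}
\end{equation}
In both cases this equals $2(\mu_{02}-\mu_{11})\min\{t,\sigma\}+6c\int_0^\sigma s\min\{t,s\}\,ds$. Integrating \eqref{eq:level} against $\nu$ and using \eqref{eq:layer} and \eqref{eq:leaf} proves ``$\ge$''.

For the uniform prior, $S(\mu)=2\log3$, $\sigma=\theta=1$ and $c=1/9$. The $\nu$-integral of \eqref{eq:root} is then $(\frac12+4\log2)/9$.
\end{proof}

\paragraph{Polynomial Gain.}
When Alice reveals the input $1$, her normalized likelihood vector jumps to the vertex $\be_1$. Algorithm~\ref{alg:smooth} moves it off that vertex in the late rounds, by applying the shift of smooth truncation to the coordinate $x=2$ alone.

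\begin{algorithm}[h]
\caption{Smoothly truncated clock protocol $\pi_{n,\tau}$}\label{alg:smooth}
\textbf{Input}: Parameters $\sigma,\theta,n$ and a threshold $\tau<\sigma$; put $\Delta=\sigma/n$
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:clock}, changing Alice's move in each round $j$ with $s:=s_{j-1}\le\tau$ as follows.
\State With $\alpha=s/2$, Alice splits her scaled vector $(1,s,s^2)$ into
\[
(1,s_j,s_j^2),\qquad (s^2-s_j^2-\alpha\Delta)\,\be_2,\qquad \Delta(\be_1+\alpha\be_2).
\]
\State After the first or second message, proceed as in Algorithm~\ref{alg:clock}.
\State After the third, Bob says whether $y=0$. If so, Alice announces $f_\star(x,0)$. If not, they output $2$.
\end{algorithmic}
\end{algorithm}

The splitting is legal because $s^2-s_j^2\ge s\Delta$.

\begin{theorem}\label{th:gain}
For $f_\star$ and every balanced prior $\mu$,
\[
G_\mu(\eps)=\Theta(\eps^{3/4})\qquad\text{and}\qquad\bar G_\mu(\eps)=\Theta(\eps^{3/4}),
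\]
and Algorithm~\ref{alg:smooth} achieves this order.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Algorithm~\ref{alg:smooth} errs only on the input $(2,2)$. At most $\tau/\Delta$ rounds are changed, and each contributes $\alpha\Delta s^2/\rho_2^2$ to the error on that input. The error is therefore at most $(\tau/\sigma)^4$.

We compare $\pi_{n,\tau}$ with $\pi_n$ under a prior $\mu'$, with $r=\mu'/\mu$ as before. In a changed round, the new leaf on $\{1,2\}^2$ has weights $c\Delta r_{11}s$, $c\Delta r_{12}s^2$ and $c\Delta r_{21}\alpha s$ on the cells $(1,1)$, $(1,2)$ and $(2,1)$. As $S$ is nondecreasing, this leaf conceals at least
\[
c\Delta\big[\psi(r_{11}s,r_{12}s^2)+\psi(r_{11}s,r_{21}\alpha s)\big].
\]
The first term is what the old message $\Delta\be_1$ concealed. The message proportional to $\be_2$ conceals $c\Delta\alpha\,\psi(r_{20},r_{21}s)$ less than before. The round thus increases the concealed information by at least
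\begin{equation}\label{eq:round}
c\Delta\big[\psi(r_{11}s,r_{21}\alpha s)-\alpha\,\psi(r_{20},r_{21}s)\big].
\end{equation}

Let $\mathcal N$ be the set of priors $\mu'$ with all $r_{xy}\in(0.9,1.1)$. We have $\psi(u,v)=v\log(u/v)+v+O(v^2/u)$. So for $\mu'\in\mathcal N$, expression \eqref{eq:round} equals
\[
\tfrac12c\Delta r_{21}s^2\big[\log(2r_{11}/r_{20})+O(s)\big],
\]
and $2r_{11}/r_{20}>3/2$. For arbitrary $\mu'$ it is at least $-O(\Delta s)$. We sum over $s=\Delta,2\Delta,\dots$ up to $\tau$. There is $c_1>0$ such that, for all small $\tau$ and all $n\ge\sigma/\tau$,
\begin{equation}\label{eq:saving}
\IC_{\mu'}(\pi_{n,\tau})-\IC_{\mu'}(\pi_n)\le
\begin{cases}-c_1\tau^3,&\mu'\in\mathcal N,\\ O(\tau^2),&\text{uniformly over all }\mu'.\end{cases}
\end{equation}
Take $\mu'=\mu$ and $\tau=\sigma\eps^{1/4}$, and let $n\to\infty$. Theorem~\ref{th:exact} gives $\bar G_\mu(\eps)\ge G_\mu(\eps)\ge c_1\sigma^3\eps^{3/4}$.
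\end{proof}

The matching upper bound is proved in Appendix~\ref{app:gain}. Under the uniform prior the inputs are independent, so the internal cost equals the external cost $I(\Pi;X,Y)$. The gain in external information complexity studied in \cite{li} is therefore also $\Theta(\eps^{3/4})$.

\begin{example}
The $\Theta(h(\eps))$ law fails for Boolean functions too. Let $f(x,y)=1\{x+y\in\{2,3\}\}$, and let $\mu$ be uniform on the eight cells other than $(0,0)$. A rectangle of value $0$ lies in one row or column and has at most one cell of positive probability, so \eqref{eq:leaf} still holds. The two proofs above, with $\mu'=\mu$, use only the weights on the path. They give $G_\mu(\eps)=\Omega(\eps^{3/4})$.
\end{example}

\paragraph{Prior-free Complexity.}
To remove the prior, we find a balanced prior that is least favorable for its own clock protocol. See Appendix~\ref{app:free} for the proof.

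\begin{theorem}\label{th:free}
There is a balanced prior $\mu$ with $\IC(f_\star,0)=\IC^D(f_\star,0)=\IC_\mu(f_\star,0)$. Moreover, for $f_\star$,
\[
G(\eps)=\Theta(\eps^{3/4})\qquad\text{and}\qquad\bar G(\eps)=\Theta(\eps^{3/4}).
\]
\end{theorem}

\section{Conclusion}

A fixed function on three-valued inputs saves $\Theta(\eps^{3/4})$ information at error $\eps$, under each of the four standard definitions. This refutes the $\Theta(h(\eps))$ law asked about in \cite{dfhl}. Smooth truncation supplies the protocol that achieves the saving, and it also shows that the gain is $o(\sqrt\eps)$ under every prior of full support. We have not determined the largest $\gamma$ such that $G_\mu(\eps)=O(\eps^{\gamma-o(1)})$ for all $f$ and $\mu$. Our results place it in $[1/2,3/4]$.

\appendix

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

We first describe an exact test of whether $(X,Y)=(x,y)$, started at a node with weights $w$. Put $p=w_{x\cdot}$, $q=w_{\cdot y}$ and $\omega=w_{xy}$. Assume $p\le q$, exchanging the roles of the players otherwise.

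If $p=0$, Alice says whether $X=x$, and only in that case does Bob say whether $Y=y$. This costs nothing. If $p>0$, the test has three stages, and stopping it means answering ``no''.
\begin{enumerate}
\item If $X\ne x$, Alice stops with probability $1-p/q$.
\item For $j=1,\dots,n$: if $X\neq x$, Alice stops with probability $1/2$; then, if $Y\ne y$, Bob stops with probability $1/2$.
\item If nobody has stopped, they announce $1\{X=x\}$ and $1\{Y=y\}$.
\end{enumerate}

By the chain rule, information costs add over moves. The cost of a move is at most the weighted sum, over inputs, of the divergence of its law from any fixed law. In the first two stages we choose the law used by a speaker whose input differs from the tested one.

Stage 1 then costs at most $p\log(q/p)$. In round $j$ of stage 2, Alice's move costs at most $(2^{1-j}p+\omega)\log2$. Bob's move costs at most $(2^{-j}p+\omega)\log2$, since stage 1 reduced the weight of $\{X\ne x,\,Y=y\}$ to at most $p$. Stage 3 costs at most $(2^{-n}|w|+\omega)\log4$. Using $3+\log z\le8z^{1/8}$, the total is at most
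\[
8\varphi(p,q)+2(n+1)\omega+2^{1-n}|w|.
\]

At each leaf of $\pi$, test all its wrong cells in turn, each time with the current weights. If the test of $(x,y)$ answers ``yes'', output $f(x,y)$. Otherwise keep the original output. The resulting protocol has zero error.

The function $\varphi$ is concave and homogeneous, hence superadditive. Its sum over the descendants of a leaf at which $(x,y)$ is tested is therefore at most its value at that leaf. The terms $\omega$ sum to at most $\eps$, and the terms $|w|$ to at most $N$. Taking $n=\lceil\log_2(N/\eps)\rceil$ proves the lemma. \qed

\section{Proof of Theorem~\ref{th:general}}\label{app:general}

Let $\pi$ have error at most $\eps$ on every input. We may assume $\IC_\mu(\pi)\le\IC_\mu(f,0)$, since otherwise $\pi$ gains nothing. Let $\pi'$ be given by Lemma~\ref{lem:complete}, and put $R=\IC_\mu(\pi')-\IC_\mu(\pi)$. Since $\IC_\mu(f,0)-\IC_\mu(\pi)\le R$, it suffices to bound $R$.

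\paragraph{Arbitrary priors.}
At every leaf,
\[
w_{x\cdot}w_{\cdot y}=a_xb_y\sum_{x',y'}\mu_{xy'}\mu_{x'y}\,a_{x'}b_{y'}.
\]
Over the leaves where $(x,y)$ is wrong, $a_xb_y$ sums to at most $\eps$ and each $a_{x'}b_{y'}$ to at most $1$. By Cauchy--Schwarz, $\sqrt{w_{x\cdot}w_{\cdot y}}$ sums over these leaves to at most $\sqrt{\eps\mu_{x\cdot}\mu_{\cdot y}}$. Summing over $(x,y)$ gives at most $\sqrt{N\eps}$. As $\eps\log(N/\eps)\le2\sqrt{N\eps}$, the first claim follows.

\paragraph{Full support.}
We may assume that $\eps$ is small. Discard unreachable leaves. At each remaining leaf choose a \emph{main cell} $(x^*,y^*)$ maximizing $a_xb_y$, and put
\[
m=a_{x^*}b_{y^*},\qquad u=a/a_{x^*},\qquad v=b/b_{y^*},\qquad\eta=\sum_{(x,y)\text{ wrong}}u_xv_y.
\]
Summing over leaves, $\sum m\le N$ and $\sum m\eta\le N\eps$. Also $w_{x\cdot}\le mu_x$ and $w_{\cdot y}\le mv_y$. Lemma~\ref{lem:complete} gives
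\begin{equation}\label{eq:R}
R\le8\sum_{\text{leaves}}\ \sum_{(x,y)\text{ wrong}}m\,\varphi(u_x,v_y)+O(\eps\log(1/\eps)).
\end{equation}

Let $\delta=\eps^{1/4}$. Call a row \emph{heavy} if $u_x>\delta$, and a column heavy if $v_y>\delta$. Call a leaf \emph{open} if some row that is not heavy has no wrong cell in a heavy column.

Consider a wrong cell $(x,y)$ at a leaf that is not open. If $x$ is heavy, then $v_y\le\eta/\delta$. Otherwise $x$ has a wrong cell in a heavy column, so $u_x\le\eta/\delta$. In both cases $\varphi(u_x,v_y)\le(\eta/\delta)^{7/8}$. By H\"older's inequality these leaves contribute $O((\eps/\delta)^{7/8})=O(\eps^{21/32})$ to \eqref{eq:R}.

At open leaves we use $\varphi(u_x,v_y)\le\sqrt\eta$. They contribute $O(\sqrt{\eps m_0})$, where $m_0$ is the sum of $m$ over open leaves. It remains to show that $m_0=O(1/\log(1/\eps))$.

For this we complete $\pi$ in a second way. At leaves with $\eta\ge\delta^2$ the players exchange their inputs. These leaves have $\sum m\le N\delta^2$. At every other leaf, each player says whether their input is heavy. If both are, they keep the output, which is correct because $\eta<\delta^2$. Otherwise they exchange their inputs, and this happens with weight at most $\delta m$.

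By \eqref{eq:S}, the resulting zero-error protocol costs at most $\IC_\mu(f,0)+O(\delta\log(1/\delta))$. Each open leaf with $\eta<\delta^2$ gives it an extendable leaf with $|a||b|\ge m$. Lemma~\ref{lem:smooth} yields $m_0\le N\delta^2+O(1/\log(1/\eps))$, as required. The claim for $\bar G_\mu$ follows from \eqref{eq:two}. \qed

\section{Proof of the Upper Bound in Theorem~\ref{th:gain}}\label{app:gain}

We need the following stability estimate.

\begin{lemma}\label{lem:stable}
Let $\mu$ be balanced, and let a zero-error protocol for $f_\star$ have cost $\IC_\mu(f_\star,0)+\xi$. Then for every $\delta>0$ its leaves satisfy
\[
\sum_{Q\le\delta P}P+\sum_{P\le\delta Q}Q=O(\delta^2+\xi/\delta).
\]
\end{lemma}

\begin{proof}
The left side is at most $1$, so we may assume $4\delta\le\min\{\sigma,1/\sigma\}$. By the proof of Theorem~\ref{th:exact}, $\xi_t\ge0$ and $\int\xi_t\,d\nu=\xi$. Summed over all leaves, $P$ gives $2\mu_{02}+\mu_{11}$ and $Q$ gives $2\mu_{12}$. So \eqref{eq:level} and \eqref{eq:root} become
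\[
\sum(tP-Q)^+=ct^3+\xi_t\quad(t\le\sigma),\qquad\sum(Q-tP)^+=\xi_t\quad(t\ge\sigma).
\]
For $t\in[2\delta,4\delta]$ the first sum is at least $\delta\sum_{Q\le\delta P}P$. For $t\in[\sigma,2\sigma]$ the second is at least $\frac12\sum_{P\le\delta Q}Q$. The $\nu$-measure of each interval is bounded below independently of $\delta$. Averaging over these intervals proves the lemma.
\end{proof}

Take $\pi$, $\pi'$, $R$ and the leaf notation of Appendix~\ref{app:general}. Then $\pi'$ costs at most $\IC_\mu(f_\star,0)+R$. We bound the terms of \eqref{eq:R}.

Let $(x,y)$ be wrong at a leaf of $\pi$. If one of $(x^*,y^*)$, $(x,y^*)$, $(x^*,y)$ is wrong, then $\min\{u_x,v_y\}\le\eta$. By H\"older's inequality all such terms total $O(\eps^{7/8})$.

Otherwise these three cells are distinct and have the same value. They are then consecutive cells of the path, with the main cell in the middle, and the main cell determines $(x,y)$. Call such a leaf a \emph{corner} of \emph{width} $\max\{u_x,v_y\}$. We claim that
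\begin{equation}\label{eq:corner}
\sum_{\text{corners of width}\,\le\,\delta}m=O(\delta^2+R/\delta).
\end{equation}
At such a corner the main cell has weight at least $\mm m$, and its two neighbors on the path have total weight at most $\delta m$. Consider the leaves of $\pi'$ below it. By Markov's inequality, at least half the weight of the main cell goes to leaves where the neighbors weigh at most $2\delta/\mm$ times as much as the main cell. These are zero-error leaves, so they contain no other cells. Lemma~\ref{lem:stable}, applied to $\pi'$ with $2\delta/\mm$ in place of $\delta$, gives \eqref{eq:corner}.

Put $\tau=\eps^{1/4}$ and $E=\eps^{3/4}=\tau^3=\eps/\tau$. By Cauchy--Schwarz, the corners of width at most $\tau$ contribute
\[
\sum m\sqrt\eta=O\Big(\sqrt{\eps(\tau^2+R/\tau)}\Big)=O\Big(\sqrt{E(E+R)}\Big).
\]
Now let $\delta=2^j\tau$ with $j\ge0$. A corner of width in $(\delta,2\delta]$ has $\varphi(u_x,v_y)\le\eta^{7/8}\delta^{-3/4}$. By H\"older's inequality and \eqref{eq:corner}, these corners contribute
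\[
O\big(\eps^{7/8}\delta^{-3/4}(\delta^2+R/\delta)^{1/8}\big)
=O\big((\eps/\delta)^{7/8}(\delta^3+R)^{1/8}\big)
=O\big(2^{-j/2}E^{7/8}(E+R)^{1/8}\big).
\]
Summing over $j$, we obtain $R=O(\sqrt{E(E+R)})$, and hence $R=O(E)$. Thus $G_\mu(\eps)=O(\eps^{3/4})$, and \eqref{eq:two} gives the same bound for $\bar G_\mu$. \qed

\section{Proof of Theorem~\ref{th:free}}\label{app:free}

For parameters $\sigma,\theta$, consider the limiting transcript $\Pi$ of Algorithm~\ref{alg:clock}. It records the larger clock $s$, its owner (Alice in a tie), the owner's input, and the value of $f_\star$. Let $L_{xy}$ be its law on input $(x,y)$, and let $J(\mu')$ be $I(\Pi;X|Y)+I(\Pi;Y|X)$ under the prior $\mu'$. The information that $\Pi$ conceals is \eqref{eq:limit} plus its transpose. So $J$ is continuous, and $\IC_{\mu'}(\pi_n)\to J(\mu')$ uniformly in $\mu'$.

\begin{lemma}\label{lem:equalizer}
There is a balanced prior $\mu$ that is the unique maximizer of the function $J$ defined by its own parameters $\sigma,\theta$.
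\end{lemma}

\begin{proof}
For $(\sigma,\theta)\in[1/81,1]\times[0,1]$ define a positive symmetric matrix $M$ by
\[
-2\log M_{xy}=\begin{cases}\mathbb E_{L_{xy}}\log(1+s),&x+y=2,\\ \mathbb E_{L_{xy}}\log(1+1/s),&x+y=3,\\0,&\text{otherwise.}\end{cases}
\]
Let $\Lambda$ be its largest eigenvalue and $z$ the positive unit eigenvector. Then $\mu_{xy}=z_xM_{xy}z_y/\Lambda$ is a symmetric prior of full support with marginals $z_x^2$, and it depends continuously on $(\sigma,\theta)$. Put
\[
\sigma'=\frac{\mu_{12}}{\mu_{02}}=\frac{M_{12}z_1}{M_{02}z_0},\qquad
\theta'=\frac{\mu_{11}}{\mu_{02}}=\frac{M_{11}z_1^2}{M_{02}z_0z_2}>0.
\]

\emph{Step 1: a fixed point.} Since $s\le1$, we have $M_{12}\le2^{-1/2}\le M_{02}$, and all entries of $M$ are at most $1$. Row $0$ of $M$ therefore dominates row $1$, so $z_1\le z_0$ and $\sigma'\le1$. On input $(1,2)$ we have $s\ge\sigma Z$, where $Z$ is Alice's uniform variable. This gives $-2\log M_{12}\le\log(2/\sigma)+1$, and so $M_{12}\ge\sqrt\sigma/3$. Also $z_1\ge z_0/\Lambda\ge z_0/3$. Hence $\sigma'\ge\sqrt\sigma/9\ge1/81$. By Brouwer's theorem, the map $(\sigma,\theta)\mapsto(\sigma',\min\{\theta',1\})$ has a fixed point.

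We check that $\theta'=\theta$ there. It suffices to show that $\theta=1$ implies $\theta'\le1$. When $\theta=1$, the larger clock has the same law on inputs $(0,2)$ and $(1,1)$. Write $\beta=M_{02}=M_{11}$ and $\gamma=M_{12}$, and put $d=z_0-z_1\ge0$ and $d'=z_1-z_2$. Subtracting consecutive rows of $Mz=\Lambda z$ gives
\[
\Lambda d=(1-\beta)z_1+(\beta-\gamma)z_2,\qquad(\Lambda-1+\gamma)d'=(1-\beta)d.
\]
Every row sum of $M$ is at least $1+\beta$, so $\Lambda\ge1+\beta$. As $\beta\ge2^{-1/2}$, the second identity gives $0\le d'\le d/2$. The first then gives $d\le z_1$, so $z_2\ge z_1/2$. Thus $z_0z_2-z_1^2=dz_2-d'z_1\ge0$, that is, $\theta'\le1$. At the fixed point, $\mu$ is therefore balanced with parameters $\sigma,\theta$.

\emph{Step 2: maximality.} Let $L^{\mu'}_{x\cdot}$ and $L^{\mu'}_{\cdot y}$ be the laws of $\Pi$ given $X=x$ and given $Y=y$ under $\mu'$. Under $\mu$, a transcript with value $2$ leaves two possible cells in one row or column, with sums $2$ and $3$ and posterior odds $1:s$. Every other transcript determines the input. Writing $D$ for the Kullback--Leibler divergence, Bayes' rule gives, for every cell,
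\[
D(L_{xy}\|L^\mu_{x\cdot})+D(L_{xy}\|L^\mu_{\cdot y})=\log\frac{\mu_{x\cdot}\mu_{\cdot y}}{\mu_{xy}^2}+2\log M_{xy}=2\log\Lambda.
\]
Averaging this identity under $\mu'$, we obtain
\[
J(\mu')=2\log\Lambda-\sum_x\mu'_{x\cdot}D(L^{\mu'}_{x\cdot}\|L^\mu_{x\cdot})-\sum_y\mu'_{\cdot y}D(L^{\mu'}_{\cdot y}\|L^\mu_{\cdot y}).
\]
So $\mu$ maximizes $J$, and at any maximizer both sums vanish.

\emph{Step 3: uniqueness.} The three laws $L_{xy}$ in any row or column are linearly independent. Indeed, cells with different values give mutually singular laws. At most two of the cells share a value, and their laws differ, because with positive probability the transcript reveals the input that distinguishes them. A maximizer $\mu'$ therefore has the same conditional laws as $\mu$ in every row and column to which it gives positive mass. Since $\mu$ has full support, this forces $\mu'=\mu$.
\end{proof}

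Fix this $\mu$. By Lemma~\ref{lem:equalizer} and Theorem~\ref{th:exact},
\[
\IC(f_\star,0)\le\max J=J(\mu)=\IC_\mu(f_\star,0)\le\IC^D(f_\star,0)\le\IC(f_\star,0),
\]
which is the first claim of the theorem.

By compactness there is $c_2>0$ with $J\le J(\mu)-c_2$ outside the neighborhood $\mathcal N$ of \eqref{eq:saving}. Take $\tau=\sigma\eps^{1/4}$ in \eqref{eq:saving} and let $n\to\infty$. For small $\eps$,
\[
\IC(f_\star,\eps)\le J(\mu)-\min\{c_1\tau^3,\ c_2-O(\tau^2)\}=J(\mu)-\Omega(\eps^{3/4}).
\]
In the other direction, Theorem~\ref{th:gain} gives
\[
\IC(f_\star,\eps)\ge\IC^D(f_\star,\eps)\ge\IC_\mu(f_\star,\mu,\eps)\ge J(\mu)-O(\eps^{3/4}).
\]
This completes the proof. \qed

\end{document}
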